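\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\QTT}{\mathrm{QTT}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\gap}{\Delta_{\mathrm{agg}}}
\newcommand{\tw}{\widetilde\omega}
\newcommand{\Dt}{\mathcal D_{\mathrm{tilt}}}

\title{\textbf{Aggregation and Quantile Inversion:}\\
A Short Proof of the Sharp Gap Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In staggered difference-in-differences, the average of cohort quantile treatment effects differs from the quantile treatment effect in the pooled population. Hounyo (2026) gives sharp bounds on this gap, conditional on cohort quantiles, on their ranges alone, and locally through density-tilted weights. We give a shorter proof of all seven parts of that theorem. Its four limiting constructions are replaced by one closed-form interpolation, which places the quantile of a Gaussian mixture exactly at any prescribed positive-weight average of the cohort quantiles. The range, covariance, and total-variation bounds all follow from one inequality for reweighted averages. The argument also determines the exact set of attainable gaps.
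\end{abstract}

\section{Introduction}

A staggered-adoption design supplies two outcome distributions for each treated cohort $g$: an untreated CDF $F_{g,0}$ and a treated CDF $F_{g,1}$. To report one quantile treatment effect on the treated (QTT), the analyst combines cohorts with weights $\omega_g$, either after or before taking quantiles:
\begin{align*}
\QTT_{\mathrm{avg}}(\tau)&=\sum_g\omega_g\{F_{g,1}^{-1}(\tau)-F_{g,0}^{-1}(\tau)\},\\
\QTT_{\mix}(\tau)&=\Big(\sum_g\omega_gF_{g,1}\Big)^{-1}(\tau)-\Big(\sum_g\omega_gF_{g,0}\Big)^{-1}(\tau).
\end{align*}
The main theorem of Hounyo (2026, Proposition 1) describes the gap $\gap=\QTT_{\mathrm{avg}}-\QTT_{\mix}$. Let $L_d$ and $R_d$ measure how far the cohort quantiles in state $d$ extend to the left and right of their weighted average. The central claim is that
\begin{equation}
\boxed{-(L_0+R_1)\le\gap\le R_0+L_1}
\label{eq:interval}
\end{equation}
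and that Gaussian cohorts with the given quantiles come arbitrarily close to both ends. The original proof of sharpness sends some cohort variances to zero and the others to infinity, with a separate construction for each endpoint and each information set.

An example suggests that these limits can be avoided. Fix $x\in(0,1)$ and pool $N(0,x^2)$ and $N(1,(1-x)^2)$ with equal weights. The cohort medians are $0$ and $1$ for every $x$. The pooled CDF at $x$ is $\{\Phi(1)+\Phi(-1)\}/2=1/2$, so the pooled median is exactly $x$. Our proof does the same for any weights, any number of cohorts, and any quantile level. We choose the pooled quantile first, assign CDF values at that point which average to $\tau$, and fit a Gaussian to each cohort through two points.

The suitable CDF values come from the fact that an average of straight lines is a straight line. Applied to chords of the cohort CDFs, this fact gives global sharpness. Applied to tangents, it gives the local density-tilt expansion. The remaining bounds concern how much a weighted average moves when its weights change, and one inequality covers them.

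The theorem is Hounyo's, and his is the only earlier proof we know. The comparison between averaging quantiles and averaging CDFs is familiar in forecast combination (Lichtendahl et al., 2013). That a mixture quantile lies between its component quantiles is standard; see Zhang and Chen (2021, Lemma 4.2). Bernard and Vanduffel (2014) express the quantile of a two-component mixture through component probability levels that average to $\tau$; our construction prescribes such levels and solves for the components. Fitting a Gaussian to two quantiles is routine (Cook, 2010). Chord slopes of a CDF, which are average densities, serve as exact weights in the analysis of quantile regression by Angrist et al.\ (2006). The covariance bound in the theorem is the inequality of Gr\"uss (1935), and the route to it through a mean absolute deviation is known (Cerone and Dragomir, 2007). Our contribution is the exact construction and the shorter proof built on it.

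Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the theorem and compares the two arguments. The Appendix contains the complete proof, which uses only elementary calculus and none of the results just cited.

\section{Setup and Scope}
\label{sec:setup}

We take the cohort distributions as identified, fix an event time, and omit it from the notation. There are finitely many cohorts, with weights $\omega_g>0$ summing to one, and $\omega_{\min}=\min_g\omega_g$. Quantiles are generalized inverses, $F^{-1}(\tau)=\inf\{y:F(y)\ge\tau\}$. For $\tau\in(0,1)$ and $d\in\{0,1\}$, write
\[
q_{g,d}=F_{g,d}^{-1}(\tau),\qquad q_d=(q_{g,d})_g,\qquad
\bar q_d=\omega\cdot q_d,\qquad
q_d^{\mix}=\Big(\sum_g\omega_gF_{g,d}\Big)^{-1}(\tau).
\]
Let $I_d=[\min_gq_{g,d},\max_gq_{g,d}]$, and set
\[
L_d=\bar q_d-\min I_d,\quad R_d=\max I_d-\bar q_d,\quad
H_d=L_d+R_d,\quad D_d=\max\{L_d,R_d\}.
\]
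With $\kappa_d=q_d^{\mix}-\bar q_d$, the definitions give
\begin{equation}
\gap=\kappa_0-\kappa_1.
\label{eq:split}
\end{equation}
No restriction links the distributions in the two states, so they can be studied separately.

\paragraph{Smoothness and tilted weights.}
The local statements use the following condition.
\begin{enumerate}
\item[(S)] On $I_d$, each $F_{g,d}$ has a continuously differentiable density with $f_{g,d}\ge m_d>0$ and $|f'_{g,d}|\le K_d<\infty$.
\end{enumerate}
Let $c_{g,d}=f_{g,d}(q_{g,d})$ be the own-quantile densities, with average $\bar f_d=\sum_g\omega_gc_{g,d}$ and range $\Delta f_d=\max_gc_{g,d}-\min_gc_{g,d}$. Define
\begin{gather*}
\tw_{g,d}=\frac{\omega_gc_{g,d}}{\bar f_d},\qquad
A_d=(\tw_d-\omega)\cdot q_d=\frac{\sum_g\omega_gc_{g,d}(q_{g,d}-\bar q_d)}{\bar f_d},\\
V_d=\frac12\sum_g|\tw_{g,d}-\omega_g|,\qquad \Dt=H_0V_0+H_1V_1.
\end{gather*}

\section{Sharp Bounds, Exact Attainment, and Density Tilt}
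\label{sec:main}

\subsection{The aggregation theorem}

We keep the original numbering of the parts. The only addition is the comparison of $H_dV_d$ with $\Delta f_dH_d/(4\bar f_d)$ in \eqref{eq:A}; Hounyo bounds $|A_d|$ by each of them separately.

\begin{proposition}[Hounyo, 2026]
\label{prop:main}
Fix $\tau\in(0,1)$. Let each $F_{g,d}$ be continuous and strictly increasing on an interval around $q_{g,d}$.
\begin{enumerate}[label=(\roman*)]
\item $q_d^{\mix}\in I_d$ for $d=0,1$.

\item The gap satisfies \eqref{eq:interval}. For any given $\omega,q_0,q_1$, Gaussian cohorts with these quantiles bring it arbitrarily close to either endpoint. Over continuous strictly increasing CDFs with these quantiles, therefore,
\[
\sup|\gap|=B_{\mathrm{sharp}}:=\max\{L_0+R_1,\;R_0+L_1\}.
\]
Moreover,
\begin{equation}
|\gap|\le B_{\mathrm{sharp}}\le D_0+D_1\le(1-\omega_{\min})(H_0+H_1)\le H_0+H_1.
\label{eq:chain}
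\end{equation}
With two or more cohorts and any $H_0,H_1,\varepsilon>0$, some Gaussian cohorts with quantile ranges $H_0,H_1$ have $|\gap|>(1-\omega_{\min})(H_0+H_1)-\varepsilon$. Whenever $H_0+H_1>0$, both endpoints in \eqref{eq:interval} are nonzero, and Gaussian cohorts with the given quantiles produce gaps of both signs.

\item Under (S), $q_d^{\mix}=\tw_d\cdot q_d+r_d$, or equivalently $\kappa_d=A_d+r_d$, where
\begin{gather}
|r_d|\le\frac{K_d}{2\bar f_d}\sum_g\omega_g(q_d^{\mix}-q_{g,d})^2\le\frac{K_dH_d^2}{2m_d},
\label{eq:r}\\
|A_d|\le H_dV_d\le\frac{\Delta f_d\,H_d}{4\bar f_d}\le\frac{\Delta f_d\,H_d}{4m_d}.
\label{eq:A}
\end{gather}
Hence $\gap=A_0-A_1+\rho$, with
\begin{equation}
|\rho|\le\sum_d\frac{K_dH_d^2}{2m_d},\qquad
|\gap|\le\Dt+\sum_d\frac{K_dH_d^2}{2m_d}.
\label{eq:local}
\end{equation}
Also $0\le V_d\le1$, and $V_d=0$ exactly when the $c_{g,d}$ are equal across cohorts. For fixed $m_d,K_d$, the remainder is $O(H_d^2)$, and so is $A_d$ if $\Delta f_d=O(H_d)$.

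\item If these assumptions hold at every $\tau$ in a compact interval $\mathcal T\subset(0,1)$, with common $m_d,K_d$, then (iii) holds uniformly on $\mathcal T$. In particular,
\[
\sup_{\mathcal T}|\rho|\le\sum_d\frac{K_d}{2m_d}\sup_{\mathcal T}H_d^2,\qquad
\sup_{\mathcal T}|\gap|\le\sup_{\mathcal T}\Big\{\Dt+\sum_d\frac{K_dH_d^2}{2m_d}\Big\}.
\]

\item For a single set of cohort distributions, $\gap$ can be negative at some $\tau$ and positive at others.

\item The two QTTs agree if and only if $\kappa_0=\kappa_1$. They agree when there is one cohort, and when the cohort quantiles coincide within each state. If $F_{g,1}(y)=F_{g,0}(y-\delta)$ for all $g,y$, both equal $\delta$ at every $\tau$. Reporting $\QTT_{\mix}$ in place of $\QTT_{\mathrm{avg}}$ has error $-\gap$, and the opposite substitution has error $\gap$.

\item Fix strictly positive probability vectors $\omega,\tw_0,\tw_1$. Over vectors $q_d$ of range at most $H_d$,
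\[
\max|A_d|=H_dV_d,\qquad \max|A_0-A_1|=\Dt.
\]
When $V_d>0$, a maximizer puts the cohorts with $\tw_{g,d}>\omega_g$ at one end of the range and the others at the opposite end. Gaussian cohorts realize any quantiles together with any positive own-quantile densities, and hence with any such tilt. As $H_0,H_1\to0$, they can be chosen to satisfy (S) with fixed constants and to have $\gap=\Dt+O(H_0^2+H_1^2)$.
\end{enumerate}
\end{proposition}

Because our construction is exact, it also gives a sharper form of part (ii).

\begin{corollary}[Attainable gaps]
\label{cor:exact}
Fix $\omega,q_0,q_1$ with $H_0+H_1>0$. Over continuous strictly increasing CDFs with these quantiles, the set of values of $\gap$ is the open interval
\[
\big(-(L_0+R_1),\;R_0+L_1\big).
\]
Every one of these values is attained by Gaussian cohorts.
\end{corollary}

\subsection{Chords and tangents}

Fix one state and drop $d$. Through each point $(q_g,\tau)$ draw a line of slope $s_g>0$. The average of these lines is
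\begin{equation}
\sum_g\omega_g\{\tau+s_g(y-q_g)\}=\tau+\bar s\,(y-p\cdot q),
\qquad \bar s=\sum_g\omega_gs_g,\quad p_g=\frac{\omega_gs_g}{\bar s}.
\label{eq:lines}
\end{equation}
It reaches height $\tau$ at the reweighted average $p\cdot q$. Every strictly positive probability vector $p$ arises in this way, from slopes proportional to $p_g/\omega_g$.

If each cohort CDF meets its line again at $y=p\cdot q$, so that the lines are chords, then the mixture quantile is exactly $p\cdot q$. This is Lemma~\ref{lem:chord}, and it settles sharpness. If the lines are tangents, then $p=\tw$ and the same conclusion holds up to a Taylor remainder. This is part (iii).

\subsection{Relation to the original proof}

Table~\ref{tab:compare} lists the steps that change. The bracketing in (i), the Taylor step in (iii), the deductions in (iv) and (vi), and the Gaussian embedding in (vii) are essentially as in Hounyo (2026). Lemma~\ref{lem:range} is the standard total-variation inequality, which also appears there. We apply it to point masses as well as to tilted weights, which makes the range-only bound a special case of the tilt bound.

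\begin{table}[ht]
\centering
\caption{Steps replaced in the proof of Proposition~\ref{prop:main}}
\label{tab:compare}
\small
\begin{tabular}{p{3.5cm}p{5.2cm}p{4.6cm}}
\toprule
Claim & Hounyo (2026) & This paper\\
\midrule
Fixed-quantile sharpness & Two constructions, with scales tending to $0$ and $\infty$ & One exact formula (Lemma~\ref{lem:chord})\\
Range-only sharpness & Two further limiting constructions & Substitution into the previous row\\
Factor $1-\omega_{\min}$ & Separate estimates of $L_d$ and $R_d$ & Lemma~\ref{lem:range} at a point mass\\
Covariance bound & Cauchy--Schwarz and Popoviciu inequalities & Lemma~\ref{lem:range} and $w(1-w)\le1/4$\\
Tilt bound and its sharpness & Two separate arguments & Lemma~\ref{lem:range} at $\tw_d$\\
Sign change & Approximate numerical values & Exact sign at every $\tau$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Given the cohort quantiles, Gaussian scales can place the pooled quantile at any positive-weight average of them. The sharp bounds on the aggregation gap are therefore bounds on reweighted averages. The global bounds correspond to putting all the weight on one cohort, and the local bounds to weighting cohorts by their densities. No limit of degenerating distributions is needed for either.

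\appendix
\section{Proofs of the Formal Results}

When only one state is involved we drop $d$ and write $F=\sum_g\omega_gF_g$. Let $\Phi$ and $\phi$ be the standard normal CDF and density, and put $z=\Phi^{-1}(\tau)$. For $b_g>0$, the Gaussian CDF
\begin{equation}
F_g(y)=\Phi\{z+b_g(y-q_g)\}
\label{eq:gauss}
\end{equation}
has $\tau$-quantile $q_g$ and density $b_g\phi(z)$ at that point.

\subsection{Two lemmas}

\begin{lemma}[Exact interpolation]
\label{lem:chord}
For every vector $q$ and every strictly positive probability vector $p$, some Gaussian cohorts with $\tau$-quantiles $q_g$ have $q^{\mix}=p\cdot q$.
\end{lemma}

\begin{proof}
Put $x=p\cdot q$ and $u_g=\tau+t(p_g/\omega_g)(x-q_g)$, with $t>0$ small enough that every $u_g$ lies in $(0,1)$. In \eqref{eq:gauss} take
\[
b_g=\frac{\Phi^{-1}(u_g)-z}{x-q_g},
\]
or $b_g=1$ if $q_g=x$. Then $b_g>0$, since $u_g-\tau$ has the sign of $x-q_g$, and $F_g(x)=u_g$. Thus $F(x)=\tau+t(x-p\cdot q)=\tau$. Since $F$ is strictly increasing, $q^{\mix}=x$.
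\end{proof}

For a probability vector $p$, let $S(p)=\{g:p_g>\omega_g\}$. The entries of $p-\omega$ sum to zero, so its positive and negative parts have the same total mass,
\[
V(p)=\sum_{g\in S(p)}(p_g-\omega_g)=\frac12\sum_g|p_g-\omega_g|\in[0,1].
\]

\begin{lemma}[Reweighting]
\label{lem:range}
If $q$ has range at most $H$, then $|(p-\omega)\cdot q|\le HV(p)$. The values $\pm HV(p)$ are attained at $q=\pm H\mathbf 1_{S(p)}$.
\end{lemma}

\begin{proof}
Separating the two parts gives $(p-\omega)\cdot q\le V(p)\max_gq_g-V(p)\min_gq_g$. Apply this to $q$ and to $-q$. The equality cases follow by substitution.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\paragraph{Part (i): location of the mixture quantile.}
For $y<\min I$ every $F_g(y)<\tau$, and for $y=\max I$ every $F_g(y)\ge\tau$. Both inequalities pass to the average $F$.

\paragraph{Part (ii): global bounds.}
By (i), $\kappa_d\in[-L_d,R_d]$. With \eqref{eq:split}, this gives \eqref{eq:interval}.

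If $H_d>0$, the averages $p\cdot q_d$ with strictly positive $p$ fill the interior of $I_d$. In particular $\bar q_d$ is interior, so $L_d,R_d>0$, and Lemma~\ref{lem:chord} realizes every $\kappa_d\in(-L_d,R_d)$. If $H_d=0$, then $\kappa_d=L_d=R_d=0$. Choosing the two states separately, we conclude that
\begin{equation}
\text{Gaussian cohorts attain every }\gap\in\big(-(L_0+R_1),\,R_0+L_1\big).
\label{eq:attain}
\end{equation}
This proves sharpness, the formula for $\sup|\gap|$, and the claim about signs. (When $H_0+H_1=0$, the gap and both endpoints are zero.)

Let $e_j$ be the point mass on cohort $j$, so that $V(e_j)=1-\omega_j$. Lemma~\ref{lem:range} gives
\[
D_d=\max_j|(e_j-\omega)\cdot q_d|\le(1-\omega_{\min})H_d,
\]
and the other inequalities in \eqref{eq:chain} are immediate. With two or more cohorts, pick $j$ with $\omega_j=\omega_{\min}$ and set $q_0=H_0e_j$ and $q_1=-H_1e_j$. Then $R_0+L_1=(1-\omega_{\min})(H_0+H_1)$, so range-only sharpness follows from \eqref{eq:attain}.

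\paragraph{Part (iii): local expansion.}
Continuity gives $F_g(q_g)=\tau$, so $F(\min I)\le\tau\le F(\max I)$. By (S), $F$ is continuous and strictly increasing on $I$. With (i), it follows that $x=q^{\mix}$ solves $F(x)=\tau$. Taylor's theorem gives
\[
F_g(x)=\tau+c_g(x-q_g)+\epsilon_g,\qquad |\epsilon_g|\le\tfrac12K(x-q_g)^2.
\]
Averaging, and using \eqref{eq:lines} with $s_g=c_g$, we get $\bar f\,(x-\tw\cdot q)=-\sum_g\omega_g\epsilon_g$. This proves \eqref{eq:r}, because $\bar f\ge m$ and $|x-q_g|\le H$.

Lemma~\ref{lem:range} with $p=\tw$ gives $|A|\le HV$. Let $S=S(\tw)$ and $w=\sum_{g\in S}\omega_g$. Since the terms with both indices in $S$ cancel,
\[
\bar fV=\sum_{g\in S}\sum_h\omega_g\omega_h(c_g-c_h)
=\sum_{g\in S}\sum_{h\notin S}\omega_g\omega_h(c_g-c_h)
\le w(1-w)\Delta f\le\frac{\Delta f}{4}.
\]
This proves \eqref{eq:A}. Taking $\rho=r_0-r_1$ in \eqref{eq:split} gives \eqref{eq:local}. Finally, $V=0$ means $\tw=\omega$, that is, $c_g=\bar f$ for all $g$. The order statements are read off \eqref{eq:r} and \eqref{eq:A}.

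\paragraph{Part (iv): uniformity.}
Part (iii) applies at each $\tau\in\mathcal T$ with the same constants. Take suprema in \eqref{eq:local}.

\paragraph{Part (v): change of sign.}
Take two equally weighted cohorts, distributed as $N(-1,1)$ and $N(1,1)$ in state $0$ and both as $N(0,1)$ in state $1$. Then $\kappa_1=0$ and $\bar q_0=z$. The state-$0$ mixture satisfies
\[
F(z)-\tau=\frac12\int_0^1\{\phi(z+u)-\phi(z-u)\}\,du,
\]
which has the sign of $-z$. Hence $\gap=q_0^{\mix}-z$ has the sign of $\tau-1/2$.

\paragraph{Part (vi): equality.}
The criterion is \eqref{eq:split}, and the reporting errors restate the definition of $\gap$. In the first two cases $H_0=H_1=0$, so (i) gives $\kappa_0=\kappa_1=0$. A common shift by $\delta$ translates each cohort CDF and their mixture, so it adds $\delta$ to all of their quantiles.

\paragraph{Part (vii): local sharpness.}
Lemma~\ref{lem:range} gives $\max|A_d|=H_dV_d$ and the stated maximizers. Thus $|A_0-A_1|\le\Dt$, and $A_0-A_1=\Dt$ at $q_0=H_0\mathbf 1_{S(\tw_0)}$, $q_1=-H_1\mathbf 1_{S(\tw_1)}$. (If $V_d=0$, any $q_d$ will do.)

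In \eqref{eq:gauss}, the choice $b_g=c_g/\phi(z)$ realizes any positive own-quantile densities $c_g$, and $c_g\propto\tw_g/\omega_g$ produces the tilt $\tw$. Keep these $b_g$ fixed. Whenever $H\le1$, condition (S) holds with $m=\min_gb_g\phi(|z|+b_g)$ and $K=\max_gb_g^2$, since $|\phi'|\le1$. These constants do not depend on $q$. At the maximizers above, (iii) therefore gives $\gap=\Dt+O(H_0^2+H_1^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Attainment is \eqref{eq:attain}. Conversely, consider a state with $H_d>0$ and continuous strictly increasing cohort CDFs. Its mixture satisfies $F(\min I_d)<\tau<F(\max I_d)$, so $-L_d<\kappa_d<R_d$. At least one state has $H_d>0$, so both inequalities in \eqref{eq:interval} are strict. \qed

\end{document}
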